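\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,booktabs,xspace}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\HB}{\textsf{HB}\xspace}
\newcommand{\AggHB}{\textsf{AggHB}\xspace}

\begin{document}
\title{\textbf{On the Worst-Case Cost of Momentum in the}\\ \textbf{Aggregated Heavy-Ball Method}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Aggregated Heavy-Ball method (\AggHB) of Lucas et al.\ (2019) moves along an average of $m$ momentum vectors with parameters $\beta_1,\ldots,\beta_m$. Danilova (2022) proved complexity bounds for it that, for fixed $m$, grow linearly in $T=1/(1-\max_i\beta_i)$. We determine the true dependence on the momenta up to absolute constants, for exact gradients, constant parameters and zero initial momentum. On $L$-smooth non-convex functions with initial gap $\Delta$, and for $\eps^2\le L\Delta/(320T)$, optimally tuned \AggHB needs $\Theta(NL\Delta/\eps^2)$ iterations to reach an $\eps$-stationary point, where $N$ is the root of an explicit scalar equation. For the Heavy-Ball method $N=\Theta(T)$, so its factor $1/(1-\beta)$ cannot be removed. Two equally weighted momenta can give $N=\Theta(T^{2/3})$, and no $m$ equally weighted momenta give less than $(T/m)^{2/3}$. On smooth convex functions there is no such gain: at every horizon, the optimally tuned worst-case error of the averaged iterate has the order of the weighted mean of the errors of the $m$ underlying Heavy-Ball methods.
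\end{abstract}

\section{Introduction}

Polyak's Heavy-Ball method (\HB) \cite{polyak} is often run with a momentum parameter close to one. This gives speed along flat directions, at the price of oscillations. Lucas et al.\ (2019) \cite{lucas} proposed to damp the oscillations by averaging several momentum vectors with different parameters. The resulting method is called Aggregated Momentum or Aggregated Heavy-Ball (\AggHB, Algorithm~\ref{alg}).

Danilova (2022) \cite{danilova} analyzed \AggHB on general smooth functions and noted that her bounds are better than the corresponding bounds for \HB with the largest of the momenta. For a fixed number of momenta the improvement is a constant factor, and it is a comparison of two upper bounds. It leaves open whether large momentum really has a worst-case cost, and how much of that cost aggregation removes.

\subsection{Motivational Example}

Consider \HB with momentum $\beta_1=1-1/T$ for a large $T$, and add a second momentum $\beta_2=1-1/t_2$ with the same stepsize. Table~\ref{tab} shows the order of the factor multiplying $L\Delta/\eps^2$ in the non-convex complexity. The order of the known bound does not depend on $\beta_2$. The true complexity does, and the dependence is not monotone. Adding a plain gradient step ($t_2=1$) does not change the order, whereas $t_2=T^{1/3}$ saves a factor $T^{1/3}$.

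\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
$t_2=1/(1-\beta_2)$ & $1$ & $T^{1/3}$ & $T^{2/3}$ & $T$ (\HB)\\
\midrule
Upper bound of \cite{danilova} & $T$ & $T$ & $T$ & $T$\\
Upper and lower bounds of this paper & $T$ & $T^{2/3}$ & $T^{5/6}$ & $T$\\
\bottomrule
\end{tabular}
\caption{The cost of momentum on smooth non-convex functions, for small $\eps$ and a tuned stepsize.}
\label{tab}
\end{table}

The reason is that a hard function can rotate its gradient at a frequency that none of the momentum vectors damps well. The method then follows a helix, along which the gradient stays large and the objective barely decreases. The best second momentum is the one that damps this frequency.

\subsection{Our Contributions}

All results concern exact gradients, constant parameters and zero initial momentum. Let $T=1/(1-\max_i\beta_i)$.

\begin{itemize}
\item[$\diamond$] \textbf{Tight complexity for non-convex problems.} For all momenta and weights, and all $\eps^2\le L\Delta/(320T)$, we find the complexity of \AggHB with the best stepsize up to an absolute constant (Corollary~\ref{cor:ncvx}). The hard functions have at most three variables. To our knowledge, the lower bound is new even for \HB.

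\item[$\diamond$] \textbf{A polynomial gain from aggregation, and its limit.} In this range of $\eps$, two equally weighted momenta reduce the factor $T$ of \cite{danilova} to $T^{2/3}$. So does the default choice of Lucas et al. For a fixed number of equally weighted momenta, the exponent $2/3$ is optimal (Proposition~\ref{prop:N}).

\item[$\diamond$] \textbf{Tight rate for convex problems.} For all momenta, weights and horizons, we find the optimally tuned worst-case error of the averaged iterate up to an absolute constant (Theorem~\ref{thm:cvx}). For equal weights and small $\eps$, the convex bound of \cite{danilova} can be improved by at most a factor of order $m$, and some momenta attain this.
\end{itemize}

These results measure the price of using given momenta. None of the bounds is better in order than that of gradient descent.

\subsection{Technical Preliminaries}

We minimize a differentiable function $f:\R^n\to\R$ that is $L$-smooth in the Euclidean norm: $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$. In the non-convex case we assume $f(x_0)-\inf f\le\Delta$. For fixed parameters of the method, its \emph{complexity} is
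\[
K_\eps=\sup\ \min\{k\ge0:\ \|\nabla f(x_k)\|\le\eps\},
\]
where the supremum is over all $n$ and all such $f$ and $x_0$, and $\min\emptyset=\infty$. In the convex case $f$ has a minimizer $x_*$ with $\|x_0-x_*\|\le R$. As in \cite{danilova}, the output is then $\overline x_K=\frac1{K+1}\sum_{k=0}^Kx_k$. The constants in $\cO$, $\Omega$ and $\Theta$ are absolute. In particular, they do not depend on $m$.

\subsection{Related Work}

\paragraph{Upper bounds for \HB and \AggHB.} The energy argument for \HB with stepsize below $2(1-\beta)/L$ on non-convex functions goes back to Zavriev and Kostyuk (1993) \cite{zavriev}. The known complexity for large momentum is $\cO(L\Delta/((1-\beta)\eps^2))$; see, e.g., \cite{defazio,liu}. For convex functions, Ghadimi et al.\ (2015) \cite{ghadimi} proved the rate $\cO(LR^2/((1-\beta)K))$ for the averaged iterate. Lucas et al.\ \cite{lucas} studied \AggHB on quadratics and in online optimization, and explained its stability informally as passive damping of resonances. The closest work to ours is \cite{danilova}, and we compare with it in Section~\ref{sec:main}. Related methods with several time scales appear in \cite{ademamix,hym}.

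\paragraph{Lower bounds.} Carmon et al.\ (2020) \cite{carmon} proved the bound $\Omega(L\Delta/\eps^2)$ for general first-order methods. Exact worst cases of gradient descent with stepsize at most $1/L$ are given by staircase functions \cite{abbas}. Goujaud et al.\ (2023) \cite{goujaud} used cycles on regular polygons to show that \HB does not accelerate on strongly convex functions, and sharper results based on spirals and mixtures of rotations followed \cite{hernanz,pasechnyuk}. We borrow from this line of work the idea of prescribing a rotating trajectory and interpolating it. For convex functions, Arjevani and Shamir (2016) \cite{arjevani} ruled out acceleration of time-invariant methods, and Ma and Zhang (2026) \cite{ma} ruled out Nesterov's rate for the last iterate of \HB with predetermined schedules. These results concern the dependence on the accuracy or on the condition number. We ask how the sublinear rates depend on prescribed momenta.

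\section{Tight Bounds for the Aggregated Heavy-Ball Method}\label{sec:main}

\begin{algorithm}[h]
\caption{Aggregated Heavy-Ball method (\AggHB)}\label{alg}
\begin{algorithmic}[1]
\Require point $x_0$, stepsizes $\gamma_i>0$, momenta $\beta_i\in[0,1)$, and $V_{-1}^{(i)}=0$ for $i=1,\ldots,m$
\For{$k=0,1,\ldots$}
\State $V_k^{(i)}=\beta_iV_{k-1}^{(i)}+\nabla f(x_k)$ for $i=1,\ldots,m$
\State $x_{k+1}=x_k-\frac1m\sum_{i=1}^m\gamma_iV_k^{(i)}$
\EndFor
\end{algorithmic}
\end{algorithm}

We separate the \emph{stepsize} $\gamma=\frac1m\sum_i\gamma_i$ from the \emph{weights} $w_i=\gamma_i/(m\gamma)$, which sum to one. The method of \cite{lucas} has equal weights, and \HB is the case $m=1$. Let
\[
t_i=\frac1{1-\beta_i},\qquad T=\max_it_i,\qquad \hat t=\sum_{i=1}^mw_it_i,\qquad F=\gamma\hat t .
\]
The effective stepsize $F$ is the same as in \cite{danilova}. For equal weights, $\hat t=1/(1-\hat\beta)$ in the notation of that paper. Writing $g_k=\nabla f(x_k)$ and $d_k=x_k-x_{k+1}$, we have
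\begin{equation}\label{eq:kernel}
d_k=\sum_{j=0}^kh_{k-j}g_j,\qquad x_k=x_0-\sum_{j=0}^{k-1}S_{k-j}g_j,\qquad
h_j=\gamma\sum_{i=1}^mw_i\beta_i^j,\qquad S_k=\sum_{j=0}^{k-1}h_j,
\end{equation}
with $0^0=1$. The sequence $h_j$ is nonincreasing, starts at $\gamma$ and sums to $F$. Since $\beta_i^k\le e^{-k/t_i}$,
\begin{equation}\label{eq:warm}
S_k\ge(1-e^{-1})F\ge\tfrac58F\qquad\text{for }k\ge T .
\end{equation}

\subsection{Non-Convex Case}

Define
\[
A(\theta)=\gamma\sum_{i=1}^m\frac{w_it_i}{(1+t_i\theta)^2},\qquad\theta\ge0 .
\]
Informally, a unit gradient that varies at frequency $\theta$ lowers the objective in two ways. Damping removes about $A(\theta)$ per iteration. In addition, smoothness allows such a variation only if the steps have length at least $\theta/L$, which removes about $\theta^2/(L^2F)$ per iteration. The first quantity decreases in $\theta$ and the second increases. Let $\theta_*>0$ be the unique point where they are equal, and set
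\begin{equation}\label{eq:D}
D=A(\theta_*)=\frac{\theta_*^2}{L^2F}=\min_{\theta\ge0}\max\Big\{A(\theta),\frac{\theta^2}{L^2F}\Big\}.
\end{equation}
The next two theorems show that $D$ governs the worst case.\footnote{All proofs are in the Appendix.}

\begin{theorem}\label{thm:upper}
Let $f$ be $L$-smooth with $f(x_0)-\inf f\le\Delta$, and let $LF<2$. Then
\[
\sum_{k=0}^\infty\|\nabla f(x_k)\|^2\le\frac{\Delta}{(1-LF/2)D}.
\]
Consequently, $K_\eps\le\Delta/((1-LF/2)D\eps^2)$ for all $\eps>0$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $0<\eps^2\le L\Delta/(320T)$.
\begin{enumerate}
\item[(a)] If $LF\le8$, then $K_\eps\ge\Delta/(192D\eps^2)$, already for functions on $\R^3$.
\item[(b)] If $LF>8$, then $K_\eps=\infty$, already for functions on $\R$.
\end{enumerate}
\end{theorem}

For such $\eps$, the two theorems match at every choice of parameters with $LF\le1$. Since the lower bound covers all stepsizes, we can also optimize over $\gamma$.

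\begin{corollary}\label{cor:ncvx}
Fix any momenta and weights, and let $N$ be the unique positive root of
\begin{equation}\label{eq:N}
\sum_{i=1}^mw_i\frac{t_iN^2}{(t_i+\sqrt N)^2}=\hat t .
\end{equation}
If $0<\eps^2\le L\Delta/(320T)$, then
\[
\frac1{1536}\cdot\frac{NL\Delta}{\eps^2}\ \le\ \inf_{\gamma>0}K_\eps\ \le\ 2\cdot\frac{NL\Delta}{\eps^2}.
\]
The upper bound holds for all $\eps>0$ with $\gamma=1/(L\hat t)$.
\end{corollary}

For $m=1$, equation \eqref{eq:N} reads $N=T+\sqrt N$, so $T\le N\le3T$. Hence no stepsize removes the factor $1/(1-\beta)$ from the known guarantees for \HB.

For equal weights, put $\overline{t^2}=\frac1m\sum_it_i^2$. In place of $N$, Corollary~2.2 of \cite{danilova} has the factor
\[
1+\frac1{\hat\beta}\sqrt{T\,\overline{t^2}/\hat t}\ \ge\ \frac{T}{m^{1/4}},
\]
where we used $\overline{t^2}/\hat t\ge(\overline{t^2})^{1/2}\ge T/\sqrt m$. Section~\ref{sec:examples} shows that $N$ is at most $3\hat t$ and can be polynomially smaller.

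\subsection{Convex Case}

Here the stepsize is determined by a quantile of the momenta. Let $q$ be the smallest of the numbers $t_1,\ldots,t_m$ for which the first of the following inequalities holds. The second then follows from minimality:
\begin{equation}\label{eq:q}
\sum_{i:\,t_i\le q}w_i\ge\frac34,\qquad\sum_{i:\,t_i\ge q}w_i\ge\frac14 .
\end{equation}
We write $\delta_k=f(x_k)-f(x_*)$ and $\Gamma=\sum_{k\ge0}\|g_k\|^2$.

\begin{lemma}\label{lem:energy}
Let $f$ be convex and $L$-smooth with a minimizer $x_*$. If $\gamma\le1/(2Lq)$, then $\Gamma\le4\delta_0/\gamma$.
\end{lemma}

The second lemma turns this into a bound on function values. Its proof inverts the convolution in \eqref{eq:kernel} and applies convexity between the current iterate and every earlier one.

\begin{lemma}\label{lem:sum}
Let $f$ be convex and differentiable with a minimizer $x_*$. Suppose that $\|x_0-x_*\|\le R$ and $\Gamma<\infty$. Then for all integers $K\ge0$ and $r\ge1$,
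\[
\sum_{k=0}^K\delta_k\le S_{K+1}\Big(\frac{4r\delta_0}{S_r}+\frac{2R^2}{\gamma S_r}+\Gamma\Big).
\]
\end{lemma}

The two lemmas give the first half of the next theorem.

\begin{theorem}\label{thm:cvx}
Fix any momenta and weights. For $K\ge1$ let
\[
\sigma_K=\frac{S_K}{\gamma K}=\sum_{i=1}^mw_i\frac{1-\beta_i^K}{(1-\beta_i)K}.
\]
\begin{enumerate}
\item[(a)] Let $\gamma=1/(2Lq)$. For every convex $L$-smooth $f$ with $\|x_0-x_*\|\le R$ and every $K\ge1$,
\[
f(\overline x_K)-f(x_*)\le66\,LR^2\sigma_K .
\]
\item[(b)] For every $\gamma>0$ and $K\ge1$ there are a convex $L$-smooth $f:\R\to\R$ and a point $x_0$ with $|x_0-x_*|=R$ such that
\[
f(\overline x_K)-f(x_*)\ge LR^2\sigma_K/258 .
\]
\end{enumerate}
\end{theorem}

The quantity $\sigma_K$ is linear in the weights. Thus the optimally tuned worst-case error of \AggHB is, up to absolute constants, the weighted mean of those of \HB with momenta $\beta_1,\ldots,\beta_m$.

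\begin{corollary}\label{cor:cvx}
Fix any momenta and weights, and let $0<\eps\le\hat tLR^2/(516T)$. With the best stepsize, the number of iterations needed to guarantee $f(\overline x_K)-f(x_*)\le\eps$ for all convex $L$-smooth $f$ with $\|x_0-x_*\|\le R$ is $\Theta(\hat tLR^2/\eps)$.
\end{corollary}

For $m=1$ this shows that the rate of \cite{ghadimi} has the right dependence on $\beta$. For equal weights, Corollary~2.6 of \cite{danilova} has the factor $1+(T(\overline{t^2}/\hat t-1))^{1/2}\le2T$ in place of $\hat t\ge T/m$. It is therefore within $\cO(m)$ of the truth. The gap has order $m$ when $t_1=T\ge m$ and all other momenta are zero.

\section{Particular Choices of Momenta}\label{sec:examples}

We now evaluate the non-convex factor $N$.

\begin{proposition}\label{prop:N}
The root of \eqref{eq:N} has the following properties.
\begin{enumerate}
\item[(a)] For all momenta and weights, $(4\hat t)^{2/3}\le N\le3\hat t$. In particular, $N\ge(4T/m)^{2/3}$ for equal weights.
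\item[(b)] Let $m=2$, let the weights be equal, and let $t_1\ge t_2$. Then $M/2\le N\le8M$, where $M=\max\{\sqrt{t_1t_2},\,t_1/t_2\}$.
\item[(c)] Let the weights be equal and $\beta_i=1-10^{1-i}$ for $i=1,\ldots,m$. Then $T^{2/3}/2\le N\le8T^{2/3}$.
\end{enumerate}
\end{proposition}

Part (b) gives Table~\ref{tab} and shows that both ends of (a) are attained in order. The number $\hat t=F/\gamma$ is the factor by which the method amplifies a constant gradient. Among all versions of \AggHB with a given amplification, \HB therefore has the worst order of complexity, and two momenta suffice for the best. Part (c) concerns the choice $(0,\,0.9,\,0.99,\ldots)$, which Lucas et al.\ \cite{lucas} recommended on empirical grounds. It attains the exponent $2/3$ and lies within a factor $\cO(m^{2/3})$ of the lower bound in (a), where $m=1+\log_{10}T$.

\section{Conclusion}

We have determined, up to absolute constants, how the worst case of optimally tuned \AggHB depends on its momenta and weights in two settings. For stationary points of smooth functions at small $\eps$, aggregation can lower the cost of momentum from $\hat t$ to $\hat t^{\,2/3}$ and no further. For the averaged iterate on smooth convex functions at small $\eps$, the cost is always of order $\hat t$. We have not treated strongly convex or stochastic problems, time-varying parameters, or non-convex lower bounds for $\eps^2>L\Delta/(320T)$.

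\appendix

\section{Missing Proofs from Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $E_k=\gamma\sum_i(w_i/t_i)\|V_k^{(i)}\|^2$. By the Cauchy--Schwarz inequality, $\|d_k\|^2\le FE_k$. Since $g_k=V_k^{(i)}-\beta_iV_{k-1}^{(i)}$ and $V_{-1}^{(i)}=0$, the same inequality gives
\[
\sum_{k<K}\la g_k,V_k^{(i)}\ra\ge(1-\beta_i)\sum_{k<K}\|V_k^{(i)}\|^2 .
\]
Thus $\sum_{k<K}\la g_k,d_k\ra\ge\sum_{k<K}E_k$. Smoothness gives $\Delta\ge\sum_{k<K}(\la g_k,d_k\ra-\frac L2\|d_k\|^2)$ for every $K$. Hence
\begin{equation}\label{eq:E}
E:=\sum_{k\ge0}E_k\le\frac{\Delta}{1-LF/2}.
\end{equation}
In particular, the sequences $V^{(i)}$ are square summable, and therefore so is $g$. Let $\Gamma=\sum_{k\ge0}\|g_k\|^2$. We may assume $\Gamma>0$ and define $\theta\ge0$ by $\theta^2\Gamma=\sum_{k\ge0}\|g_{k+1}-g_k\|^2$. By smoothness,
\begin{equation}\label{eq:E1}
\theta^2\Gamma\le L^2\sum_{k\ge0}\|d_k\|^2\le L^2FE .
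\end{equation}
On the other hand, summation by parts gives, for each $i$,
\[
\Gamma=\sum_{k\ge0}\big\la(1-\beta_i)g_k+\beta_i(g_k-g_{k+1}),V_k^{(i)}\big\ra
\le\Big(\frac1{t_i}+\theta\Big)\sqrt\Gamma\,\Big(\sum_{k\ge0}\|V_k^{(i)}\|^2\Big)^{1/2}.
\]
So $\sum_k\|V_k^{(i)}\|^2\ge t_i^2\Gamma/(1+t_i\theta)^2$, which yields $E\ge A(\theta)\Gamma$. Together with \eqref{eq:E1} and \eqref{eq:D}, this gives $E\ge D\Gamma$, and \eqref{eq:E} proves the first claim. The second follows because every gradient before the first $\eps$-stationary iterate contributes more than $\eps^2$ to $\Gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the following interpolation theorem from \cite{taylor} and \cite[Theorem~7]{drorishamir}. It is restated in \cite[Theorem~1]{abbas}. Condition \eqref{eq:interp} is obtained by expanding the square in the inequality given there and applying it to both orders of each pair.

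\begin{theorem}\label{thm:interp}
Let $(x_k,g_k,f_k)\in\R^n\times\R^n\times\R$, $k=0,\ldots,K$, satisfy, for all $j<l$,
\begin{equation}\label{eq:interp}
\Big|f_j-f_l-\tfrac12\la g_j+g_l,x_j-x_l\ra\Big|\le\frac L4\|x_j-x_l\|^2-\frac1{4L}\|g_j-g_l\|^2 .
\end{equation}
Then there is an $L$-smooth $f:\R^n\to\R$ with $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for all $k$, and with $\inf f=\min_k\{f_k-\|g_k\|^2/(2L)\}$.
\end{theorem}

In both parts we prescribe the vectors $g_k$, set $x_0=0$ and $f_0=0$, and define $V_k^{(i)}$, $d_k$ and $x_k$ by Algorithm~\ref{alg} with $g_k$ in place of $\nabla f(x_k)$. By induction, \AggHB applied to an interpolating function produces exactly the points $x_0,\ldots,x_K$.

\paragraph{Part (a).} Write $\theta=\theta_*$. From $F/(1+T\theta)^2\le A(\theta)\le F/(1+\theta)^2$ and \eqref{eq:D} we get $\theta(1+\theta)\le LF\le\theta(1+T\theta)$. Since $LF\le8$ and $T\ge1$, it follows that
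\begin{equation}\label{eq:theta}
\theta\le\frac52,\qquad\theta\le LF,\qquad\frac F\theta\le\frac{7T}{2L}.
\end{equation}

\emph{Step 1: the gradients.} Identify $\R^3$ with $\R\times\mathbb C$ and let $[s]=\min\{1,\max\{0,s\}\}$. Set
\[
\chi_k=[\theta(k-T)],\qquad\psi_k=[2-\theta(k-T)],\qquad\eta=\frac{8\eps\theta}{LF},
\]
\[
g_k=(\eta_k,b_k),\qquad\eta_k=\eta+\eps\psi_k,\qquad b_k=\eps\chi_ke^{\iu k\theta}.
\]
Thus the method first gathers speed along the first axis. Then the rotating component is switched on, and finally the first component drops to $\eta$.

For each $k$, at least one of $\chi_k,\psi_k$ equals one. Also $0<\eta\le8\eps$ by \eqref{eq:theta}. Hence
\begin{equation}\label{eq:gnorm}
\eps^2<\|g_k\|^2\le82\eps^2 .
\end{equation}
The function $[s]$ varies only on $[0,1]$, and $[2-s]$ varies only on $[1,2]$. So $|\chi_{k+1}-\chi_k|+|\psi_{k+1}-\psi_k|\le\theta$, and
\begin{equation}\label{eq:gdiff}
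\|g_{k+1}-g_k\|^2=\eps^2\big((\psi_{k+1}-\psi_k)^2+(\chi_{k+1}-\chi_k)^2+2\chi_k\chi_{k+1}(1-\cos\theta)\big)\le2\eps^2\theta^2 .
\end{equation}

\emph{Step 2: the steps.} Write $d_k=(u_k,y_k)$, and note that $u_k>0$. The complex component of $V_k^{(i)}$ is
\[
v_k^{(i)}=\eps e^{\iu k\theta}\sum_{j=0}^k\beta_i^j\chi_{k-j}e^{-\iu j\theta}.
\]
The coefficients $\beta_i^j\chi_{k-j}$ lie in $[0,1]$, are nonincreasing in $j$, and sum to at most $t_i$. The partial sums of $e^{-\iu j\theta}$ have modulus at most $1/\sin(\theta/2)$, which is at most $3/\theta$ for $\theta\le5/2$. The triangle inequality and Abel summation therefore give
\begin{equation}\label{eq:v}
|v_k^{(i)}|\le\eps\min\Big\{t_i,\frac3\theta\Big\}\le\frac{4\eps t_i}{1+t_i\theta}.
\end{equation}
By the Cauchy--Schwarz inequality, $|y_k|\le4\eps\sqrt{FA(\theta)}=4\eps\theta/L$.

We claim that for all $k$
\begin{equation}\label{eq:cone}
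\|d_k\|\le\frac43u_k,\qquad\|g_{k+1}-g_k\|\le\frac L3u_k .
\end{equation}
If $k+1\le T$, then $y_k=0$ and $g_{k+1}=g_k$, so \eqref{eq:cone} holds. Otherwise \eqref{eq:warm} gives $u_k\ge\eta S_{k+1}\ge5\eps\theta/L$. Then $\|d_k\|\le\frac{\sqrt{41}}5u_k$, and $\|g_{k+1}-g_k\|\le\frac{\sqrt2}5Lu_k$ by \eqref{eq:gdiff}. This proves the claim.

\emph{Step 3: interpolation.} Define $f_{k+1}=f_k-\frac12\la g_k+g_{k+1},d_k\ra$. Fix $j<l$ and let $U=\sum_{k=j}^{l-1}u_k$. By \eqref{eq:cone}, the left side of \eqref{eq:interp} is
\[
\frac12\Big|\sum_{k=j}^{l-1}\big\la(g_k-g_j)+(g_{k+1}-g_l),d_k\big\ra\Big|\le\frac12\cdot\frac{LU}3\cdot\frac{4U}3=\frac29LU^2 .
\]
Since $\|x_j-x_l\|\ge U$ and $\|g_j-g_l\|\le LU/3$, the right side is at least $(\frac14-\frac1{36})LU^2=\frac29LU^2$. So Theorem~\ref{thm:interp} applies for every $K$.

\emph{Step 4: the decrease of the objective.} We bound $f_0-f_l$ one component at a time. For the complex component, fix $i$ and omit it from the notation. We have
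\[
b_k+b_{k+1}=(v_{k+1}-v_{k-1})+(1-\beta)(v_k+v_{k-1}).
\]
Taking the real inner product with $v_k$, summing, and using \eqref{eq:v}, we obtain
\[
\sum_{k<l}\la b_k+b_{k+1},v_k\ra=\la v_l,v_{l-1}\ra+\frac1t\sum_{k<l}\la v_k+v_{k-1},v_k\ra\le\eps^2t^2+\frac{32\,l\eps^2t}{(1+t\theta)^2}.
\]
Multiplying by $\gamma w_i/2$ and summing over $i$ gives
\begin{equation}\label{eq:cost1}
\frac12\sum_{k<l}\la b_k+b_{k+1},y_k\ra\le\frac{\eps^2TF}2+16\,l\eps^2D\le\frac{4T\eps^2}L+16\,l\eps^2D .
\end{equation}
For the real component, $\eta_k$ is nonincreasing and $\sum_jh_j=F$. By the Cauchy--Schwarz inequality,
\[
\frac12\sum_{k<l}(\eta_k+\eta_{k+1})u_k\le\sum_{j<l}h_j\sum_{k=j}^{l-1}\eta_k\eta_{k-j}\le F\sum_{k<l}\eta_k^2\le\frac54\,lF\eta^2+5\eps^2F\sum_{k\ge0}\psi_k^2 .
\]
Here $F\eta^2=64\eps^2D$. At most $T+2/\theta+1\le2T+2/\theta$ of the $\psi_k$ are nonzero, so \eqref{eq:theta} and $LF\le8$ give $F\sum_k\psi_k^2\le23T/L$. The real component thus contributes at most $80\,l\eps^2D+115T\eps^2/L$.

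Adding \eqref{eq:cost1} and using \eqref{eq:gnorm}, we see that the function given by Theorem~\ref{thm:interp} satisfies
\[
f(x_0)-\inf f=\max_{l\le K}\Big\{f_0-f_l+\frac{\|g_l\|^2}{2L}\Big\}\le96K\eps^2D+\frac{160T\eps^2}L .
\]
For $K=\lfloor\Delta/(192D\eps^2)\rfloor$ this is at most $\Delta$. By \eqref{eq:gnorm}, none of $x_0,\ldots,x_K$ is $\eps$-stationary. Hence $K_\eps\ge K+1\ge\Delta/(192D\eps^2)$.

\paragraph{Part (b).} We use a staircase, as in the worst-case examples for gradient descent \cite{abbas}. On the real line let $g_k=2\eps$, so that $d_k=2\eps S_{k+1}>0$. Set
\[
f_k-f_{k+1}=\max\{0,\ 2\eps d_k-Ld_k^2/4\}.
\]
The left side of \eqref{eq:interp} equals $\sum_{k=j}^{l-1}\min\{2\eps d_k,Ld_k^2/4\}\le\frac L4(x_j-x_l)^2$, so Theorem~\ref{thm:interp} applies. Each decrement $f_k-f_{k+1}$ is at most $4\eps^2/L$. It vanishes when $S_{k+1}\ge4/L$, which by \eqref{eq:warm} holds for $k+1\ge T$. Therefore
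\[
f(x_0)-\inf f\le(4T+2)\eps^2/L\le\Delta
\]
for every $K$. Since $K$ is arbitrary, $K_\eps=\infty$. \qed

\subsection{Proof of Corollary~\ref{cor:ncvx}}

The left side of \eqref{eq:N} increases strictly from $0$ to $\infty$, so $N$ is well defined. Let $A_1,\theta_1,D_1$ denote $A,\theta_*,D$ for $\gamma=1/(L\hat t)$, that is, for $LF=1$. Substituting $\theta=N^{-1/2}$ into $A_1(\theta)=\theta^2/L$ gives \eqref{eq:N}. Hence $D_1=1/(LN)$, and Theorem~\ref{thm:upper} gives the upper bound.

For an arbitrary stepsize put $\lambda=LF$. By \eqref{eq:D},
\[
D=\min_{\theta\ge0}\max\{\lambda A_1(\theta),\ \theta^2/(\lambda L)\}.
\]
If $\lambda\le1$, take $\theta=\sqrt\lambda\,\theta_1$. Since $\lambda/(1+t_i\sqrt\lambda\,\theta_1)^2\le1/(1+t_i\theta_1)^2$, we get $D\le D_1$. If $1\le\lambda\le8$, take $\theta=\theta_1$ to get $D\le8D_1$. In both cases Theorem~\ref{thm:lower}(a) gives the lower bound. For $\lambda>8$ it follows from Theorem~\ref{thm:lower}(b). \qed

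\subsection{Proof of Lemma~\ref{lem:energy}}

Convexity and smoothness give the standard inequalities
\[
\delta_k-\delta_{k+1}\ge\la g_{k+1},d_k\ra+\frac{\|g_{k+1}-g_k\|^2}{2L},\qquad\delta_k\ge\frac{\|g_k\|^2}{2L}.
\]
Sum the first over $k<K$, and add the second for $k=0$ and $k=K$:
\[
2\delta_0\ge\sum_{0\le j<k\le K}h_{k-1-j}\la g_k,g_j\ra+\frac1{2L}\Big(\|g_0\|^2+\sum_{k<K}\|g_{k+1}-g_k\|^2+\|g_K\|^2\Big).
\]
Let $\widehat g(\omega)=\sum_{k=0}^Kg_ke^{\iu k\omega}$ and $u=1-\cos\omega\in[0,2]$. By Parseval's identity, the right side equals $\frac1{2\pi}\int_{-\pi}^\pi\Phi(\omega)\|\widehat g(\omega)\|^2\,d\omega$, where
\[
\Phi(\omega)=\frac uL+\gamma\sum_{i=1}^mw_i\phi_i,\qquad
\phi_i=\sum_{j\ge0}\beta_i^j\cos((j+1)\omega)=\frac{a_i-u}{a_i^2+2\beta_iu},\qquad a_i=1-\beta_i .
\]
We need two bounds on $\phi_i$. First, $\phi_i\ge-1$. Indeed, $a_i-u+a_i^2+2\beta_iu$ is affine in $u$, is positive at $u=0$, and equals $(1-a_i)(2-a_i)\ge0$ at $u=2$. Second, $\phi_i\ge1-2t_iu$, because
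\[
a_i(a_i-u)-(a_i-2u)(a_i^2+2\beta_iu)=\beta_i(a_i^2-3a_iu+4u^2)+a_i^2u\ge0 .
\]
Use the second bound when $t_i\le q$ and the first otherwise. By \eqref{eq:q} and $\gamma\le1/(2Lq)$,
\[
\Phi(\omega)\ge\frac uL+\gamma\Big(\frac34-\frac14-2qu\Big)\ge\frac\gamma2 .
\]
Hence $2\delta_0\ge\frac\gamma2\sum_{k=0}^K\|g_k\|^2$ for every $K$. \qed

\subsection{Proof of Lemma~\ref{lem:sum}}

The proof combines Kaluza's argument on reciprocal power series \cite{kaluza}, which we reproduce, with a multiplier argument of Zames--Falb type \cite{zames,lessard}.

\emph{Step 1: the inverse kernel.} Define $p_0,p_1,\ldots$ by
\begin{equation}\label{eq:p}
\sum_{j=0}^kh_jp_{k-j}=1\qquad\text{for all }k\ge0,
\end{equation}
and let $c_l=p_{l-1}-p_l$. Then $p_0=1/\gamma$. For $k\ge1$, the difference of two consecutive instances of \eqref{eq:p} can be written in two ways:
\[
h_0p_k=\sum_{j=1}^k(h_{j-1}-h_j)p_{k-j},\qquad\sum_{l=1}^kc_lh_{k-l}=p_0h_k .
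\]
The first identity shows by induction that $p_k\ge0$.

The second shows that $c_l\ge0$. If all $\beta_i$ vanish, then all $c_l$ vanish. Otherwise all $h_j$ are positive, and $\rho_j=h_{j+1}/h_j$ is nondecreasing by the Cauchy--Schwarz inequality. We have $c_1=p_0\rho_0\ge0$. Subtracting $\rho_k$ times the identity for $k$ from the identity for $k+1$ gives
\[
h_0c_{k+1}=\sum_{l=1}^kc_l(\rho_k-\rho_{k-l})h_{k-l},
\]
which is nonnegative by induction.

So $p_k$ is nonnegative and nonincreasing. Equation \eqref{eq:p} for $k=r$, and its sum over $k<2r$, now give
\begin{equation}\label{eq:pbounds}
p_r^2\le p_0p_r\le\frac1{\gamma S_r},\qquad P:=\sum_{k<r}p_k\le\frac{2r}{S_r}.
\end{equation}

\emph{Step 2: convexity.} Let $G_k=\sum_{j<k}g_j$. By \eqref{eq:kernel} and \eqref{eq:p},
\[
G_k=\sum_{j<k}p_{k-1-j}d_j=p_k(x_0-x_k)+\sum_{l=1}^kc_l(x_{k-l}-x_k).
\]
Convexity gives $\la g_k,x_j-x_k\ra\le\delta_j-\delta_k$ for all $j$. It also gives $\la g_k,x_0-x_k\ra\le\la g_k,x_0-x_*\ra-\delta_k$. We use the latter inequality with weight $\nu_k=\min\{p_k,p_r\}$ and the former for all remaining terms. Let $Y_k=\sum_{j\le k}p_{k-j}\delta_j\ge0$ and $Y_{-1}=0$. Since $Y_k-Y_{k-1}=p_0\delta_k-\sum_{l=1}^kc_l\delta_{k-l}$, we obtain
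\[
\la g_k,G_k\ra+Y_k-Y_{k-1}\le(p_k-\nu_k)\delta_0+\nu_k\la g_k,x_0-x_*\ra .
\]
Note that $2\la g_k,G_k\ra=\|G_{k+1}\|^2-\|G_k\|^2-\|g_k\|^2$ and $\sum_k(p_k-\nu_k)\le P$. Let $Z=\max_{k\le K+1}\|G_k\|$. The sequence $\nu_k$ is nonnegative and nonincreasing with $\nu_0=p_r$, so Abel summation gives $\|\sum_{k\le j}\nu_kg_k\|\le p_rZ$ for $j\le K$. Summing the last display over $k\le j$, we find
\[
\frac12\|G_{j+1}\|^2+Y_j\le X:=P\delta_0+\frac\Gamma2+p_rRZ\qquad\text{for }0\le j\le K .
\]
In particular $Z^2\le2X$. Hence $p_rRZ\le p_r^2R^2+Z^2/4\le p_r^2R^2+X/2$, and
\[
X\le2P\delta_0+\Gamma+2p_r^2R^2 .
\]
Finally, \eqref{eq:p} gives $\sum_{k\le K}\delta_k=\sum_{j\le K}h_{K-j}Y_j\le S_{K+1}X$. The claim follows from \eqref{eq:pbounds}. \qed

\subsection{Proof of Theorem~\ref{thm:cvx}}

Since $h_j$ is nonincreasing, so is $S_k/k$. In particular $\sigma_{K+1}\le\sigma_K\le1$.

\paragraph{Part (a).} Take $r=\lceil q\rceil\le2q$. The second inequality in \eqref{eq:q} gives
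\[
S_r\ge\frac\gamma4\sum_{j<r}\Big(1-\frac1q\Big)^j\ge\frac{\gamma q}8=\frac1{16L}.
\]
By $\delta_0\le LR^2/2$ and Lemma~\ref{lem:energy}, the three terms in the bracket of Lemma~\ref{lem:sum} are at most $32LR^2/\gamma$, $32LR^2/\gamma$ and $2LR^2/\gamma$. Jensen's inequality now yields
\[
f(\overline x_K)-f(x_*)\le\frac1{K+1}\sum_{k=0}^K\delta_k\le66LR^2\sigma_{K+1}\le66LR^2\sigma_K .
\]

\paragraph{Part (b).} For a small stepsize we use the standard Huber function \cite{droriteboulle}. For a large stepsize, momentum carries the method far past the minimizer, and a gentle slope turns this motion into error. The same last step appears in \cite{ma}.

By \eqref{eq:kernel}, $\overline x_K=x_0-\sum_{j<K}\alpha_jg_j$ with $\alpha_j=(S_1+\cdots+S_{K-j})/(K+1)$. For $l\le K$ we have $lS_K/K\le S_l\le S_K$. Hence
\begin{equation}\label{eq:alpha}
\sum_{j<K}\alpha_j\le\frac{KS_K}2,\qquad\alpha_j\ge\frac12\Big(\frac78\Big)^2S_K\ge\frac38S_K\quad\text{for }j\le K/8 .
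\end{equation}
Set $x_0=R$ and
\[
\lambda=\frac{LS_K^2}\gamma=LKS_K\sigma_K,\qquad Q=KS_K+\frac1L\le\frac{\lambda+1}{L\sigma_K}.
\]
Both functions below are convex and $L$-smooth, with $x_*=0$ and $f(x_*)=0$.

\emph{Case $\lambda\le128$.} Let $f(x)=\max_{|y|\le s}\{xy-y^2/(2L)\}$ with $s=R/Q$. All gradients are at most $s$, so $\overline x_K\ge R-sKS_K/2$ by \eqref{eq:alpha}. Therefore
\[
f(\overline x_K)\ge s\overline x_K-\frac{s^2}{2L}\ge sR-\frac{s^2Q}2=\frac{R^2}{2Q}\ge\frac{LR^2\sigma_K}{258}.
\]

\emph{Case $\lambda>128$.} First run the method on $Lx^2/2$, and let $\tau\ge1$ be the first index with $x_\tau\le R/2$ (infinite if there is none). For every integer $l$ with $0\le l\le K$ and $l<\tau$,
\[
\frac R2>R-x_l\ge\frac{LR}2(S_1+\cdots+S_l)\ge\frac{LR}2\cdot\frac{l^2S_K}{2K}.
\]
So $l^2<2K/(LS_K)=2K^2\sigma_K/\lambda<K^2/64$. This excludes $l=K$. Thus $\tau\le K$, and $\tau-1<K/8$.

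Let $G=\sum_{j<\tau}g_j$. Then $G\ge\tau LR/2$, and $\tau\gamma G\ge S_\tau G\ge R-x_\tau\ge R/2$. Multiplying these inequalities gives $G^2\ge LR^2/(4\gamma)$. Hence
\[
B:=\frac3{16}S_KG\ge\frac3{32}\sqrt\lambda\,R\ge R .
\]
Now let $f(x)=\max_{y\ge-s}\{xy-y^2/(2L)\}$ with $s=B/Q$, so that $f'(x)=\max\{Lx,-s\}$. The points $x_0,\ldots,x_{\tau-1}$ of the quadratic run are positive. Therefore the first $\tau$ gradients of the run on $f$ are the same as before. All later gradients are at least $-s$. By \eqref{eq:alpha},
\[
\overline x_K\le R-2B+\frac{sKS_K}2\le-B+\frac{sKS_K}2 .
\]
Consequently,
\[
f(\overline x_K)\ge-s\overline x_K-\frac{s^2}{2L}\ge sB-\frac{s^2Q}2=\frac{B^2}{2Q}\ge\frac9{2048}\cdot\frac\lambda{\lambda+1}LR^2\sigma_K\ge\frac{LR^2\sigma_K}{258}.
\]
This completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:cvx}}

Since $0\le\beta_i^K\le e^{-K/t_i}\le t_i/(K+t_i)$, we have $\hat t/(K+T)\le\sigma_K\le\hat t/K$. By Theorem~\ref{thm:cvx}(a), $\lceil66\,\hat tLR^2/\eps\rceil$ iterations suffice. The function $Lx^2/2$ shows that $K=0$ does not suffice. By Theorem~\ref{thm:cvx}(b), a guarantee at $K\ge1$ with any stepsize requires $K+T\ge\hat tLR^2/(258\eps)$. Under the assumption on $\eps$, this implies $K\ge\hat tLR^2/(516\eps)$. \qed

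\section{Missing Proofs from Section~\ref{sec:examples}}

\subsection{Proof of Proposition~\ref{prop:N}}

Let $\varphi_z(t)=tz^2/(t+\sqrt z)^2$. This is increasing in $z$, and $N$ is the value of $z$ at which $\sum_iw_i\varphi_z(t_i)=\hat t$. We use the elementary bounds
\[
\frac14\min\Big\{\frac{z^2}t,tz\Big\}\le\varphi_z(t)\le\min\Big\{\frac{z^2}t,\ tz,\ \frac{z^{3/2}}4\Big\}.
\]

(a) The last bound gives $\hat t\le N^{3/2}/4$. For equal weights, $\hat t\ge T/m$. Since $t_i\ge1$, we also have $\varphi_z(t_i)\ge z^2/(t_i+2\sqrt z+z)$. By Jensen's inequality, $\sum_iw_i\varphi_z(t_i)\ge z^2/(\hat t+2\sqrt z+z)$. At $z=3\hat t$ this is at least $9\hat t/(4+2\sqrt3)>\hat t$, so $N\le3\hat t$.

(b) The equation is $\varphi_N(t_1)+\varphi_N(t_2)=t_1+t_2$, and its right side lies in $[t_1,2t_1]$. The definition of $M$ gives $M\le t_1$ and $\min\{M^2/t_2,t_2M\}=t_1$. At $z=M/2$ the left side is therefore at most $t_1/4+t_1/2<t_1$. At $z=8M$ we have $\varphi_z(t_2)\ge2t_1$.

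(c) Here $t_i=10^{i-1}$, and the equation is $\sum_i\varphi_N(t_i)=\sum_it_i\in[T,10T/9]$. Summing geometric series separately over $t_i\le\sqrt N$ and $t_i>\sqrt N$ gives $\sum_i\varphi_N(t_i)\le\frac{20}9N^{3/2}$. Hence $N\ge(9T/20)^{2/3}\ge T^{2/3}/2$. For the upper bound, some $t_i$ lies in $[T^{1/3},10T^{1/3}]$. At $z=8T^{2/3}$ it satisfies $\varphi_z(t_i)\ge\frac14\min\{6.4T,8T\}>10T/9$. \qed

\end{document}
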